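# Sharp constants for binary matrix completion with growing rank

Claude

*Autonomous unpublished manuscript*

**Assumption 1** (Growing rank). All matrices to be completed have size $d_1\times d_2$. Write
$$N=d_1d_2,\qquad D=r\,d_{\max},\qquad \kappa=\min\{r,\ d_{\min}/r\},$$
$$\mathcal P(r,\alpha)=\{\Theta:\operatorname{rank}(\Theta)\le r,\ \|\Theta\|_\infty\le\alpha\}.$$

1. [Sampling] The observed indices $\omega_1,\dots,\omega_n$ are i.i.d. uniform on $[d_1]\times[d_2]$.
2. [Rank] $\kappa\to\infty$; that is, $r\to\infty$ and $r=o(d_{\min})$.
3. [Sample size] $n/D\to\infty$.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For $\boldsymbol Y\in\{-1,1\}^{d_1\times d_2}$, let $\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)$ be the fraction of the $N$ entries at which the two matrices differ. The Rademacher complexity and the generalization gap for the hinge loss are
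$$\mathcal R(r,\alpha)=\mathbb E\sup_{\Theta\in\mathcal P(r,\alpha)}\frac1n\sum_{k=1}^n\xi_k\theta_{\omega_k},$$
$$\Gamma_\alpha(\boldsymbol Y)=\sup_{\Theta\in\mathcal P(r,\alpha)}\Big\{\operatorname{MCE}(\boldsymbol Y,\operatorname{sign}\Theta)-\frac1n\sum_{k=1}^n(1-y_{\omega_k}\theta_{\omega_k})_+\Big\}.$$

**Proposition 1** (Block example). *Let $\boldsymbol J$ be the all-ones matrix. Under Assumption 1,*
$$\mathcal R(r,\alpha)\ge(1-o(1))\,\alpha\sqrt{\frac{2D}{\pi n}},\qquad \mathbb E\,\Gamma_1(\boldsymbol J)\ge(1-o(1))\sqrt{\frac{D}{2\pi n}}.$$

*Proof.* Assume $d_1\ge d_2$, and split the columns into $r$ groups whose sizes differ by at most one. A *cell* is the intersection of a row with a group. There are $D$ cells, and each has sampling probability $p_c=(1+o(1))/D$. Every matrix that is constant on cells has rank at most $r$.

Put
$$a_c=\sum_k\xi_k\mathbb 1\{\omega_k\in c\},\qquad b_c=\sum_k\big(p_c-\mathbb 1\{\omega_k\in c\}\big).$$
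The cell values $\alpha\operatorname{sign}(a_c)$ give $\mathcal R(r,\alpha)\ge(\alpha/n)\sum_c\mathbb E|a_c|$. For the gap, use the value $-u$ where $b_c>0$ and the value $1$ elsewhere. Letting $u\downarrow0$ gives $\Gamma_1(\boldsymbol J)\ge n^{-1}\sum_c(b_c)_+$.

Both $a_c$ and $b_c$ are sums of bounded centered i.i.d. variables, with total variance $(1+o(1))n/D\to\infty$. By the central limit theorem and uniform integrability, $\mathbb E|a_c|\sim\sqrt{2n/(\pi D)}$ and $\mathbb E(b_c)_+\sim\sqrt{n/(2\pi D)}$. $\square$

## 1 Problem

Wang [2020, Theorem 5.1] bounds the generalization gap by
$$C_1\alpha\sqrt{\frac{r(d_1+d_2)}{n}}\tag{1}$$
plus a confidence term, with an unspecified constant $C_1$. Remark 4 of that note asks about sharpness and about mean squared error. How far can (1) be improved?

The block example uses only $r\,d_{\max}$ free parameters. A rank-$r$ matrix has about $r(d_1+d_2)$, twice as many in the square case, so one would expect better examples to exist.

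We show that under Assumption 1 there are none: both bounds in Proposition 1 are asymptotic equalities. The reason is that the entry bound reduces the degrees of freedom. At any fixed accuracy, as $\kappa\to\infty$, the class $\mathcal P(r,1)$ lies close to $e^{o(D)}$ linear spaces of dimension at most $r\,d_{\max}$.

## 2 Earlier solution

The proof of (1) enlarges $\mathcal P(r,\alpha)$ to the max-norm ball of radius $\alpha\sqrt r$. It then uses the Rademacher bound for that ball [Srebro and Shraibman, 2005; Ghadermarzy et al., 2019]. Srebro et al. [2004] count sign patterns instead. Block constructions like the one above are standard, and give minimax lower bounds for one-bit completion [Davenport et al., 2014; Cai and Zhou, 2013]. These results determine rates but not leading constants.

The sharp constants that we know of use the full parameter count. The oracle error of Candès and Plan [2010] is governed by the tangent dimension $r(d_1+d_2-r)$, and Chen et al. [2019] attain it at high signal-to-noise ratio. Negahban and Wainwright [2012] show that a logarithmic bound on spikiness, the ratio of the largest entry to the root mean square entry, leaves the minimax rate unchanged. We find that a smaller spikiness bound changes the effective dimension.

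The closest structural results are exact algebraic ones. Flanders [1962] proved that a linear space of matrices of rank at most $r$ has dimension at most $r\,d_{\max}$. Kupavskii and Weltge [2020] proved that two spanning sets $A,B\subset\mathbb R^r$ with all inner products in $\{0,1\}$ satisfy $|A||B|\le(r+1)2^r$. Thus the two factors of a binary matrix cannot both be rich. Theorem 4.2 is an approximate statement in this spirit for arbitrary bounded entries.

## 3 New proposal

We keep the entry bound throughout the argument. Write a singular value decomposition as $\Theta=U_1SU_2^T$.

1. **Gaussian test.** A bounded rank-$r$ matrix has little correlation with a Gaussian product $G_1SG_2^T$ when the entries of $S$ are spread out. To see this, we replace the product by a kernel of small $L^1$ norm with the same linear part. The idea of such a proxy comes from Pisier's bound on the Rademacher projection [Pisier, 1989].
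2. **Localization.** We observe $(U_1,U_2)$ through a very noisy Gaussian channel, as in stochastic localization [Eldan, 2018, 2020; El Alaoui and Montanari, 2021]. Applying the test to the innovation process shows that $(U_1-M_1)S(U_2-M_2)^T$ is small, where $M_1,M_2$ are posterior means.
3. **Splitting.** The latent space then splits into two parts. On one part $U_2$ is nearly known, and on the other $U_1S$ is nearly known. Each latent direction therefore contributes $d_1$ or $d_2$ parameters, but not both.
4. **Constants.** It remains to study a small family of linear spaces, where the calculations are explicit.

## 4 Theory

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 4.1** (Sharp generalization bound). *Under Assumption 1 the following hold. The $o(1)$ terms do not depend on $\alpha>0$, $\boldsymbol Y$ or $\delta$.*

*(a) The Rademacher complexity is*
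$$\mathcal R(r,\alpha)=(1+o(1))\,\alpha\sqrt{\frac{2\,r\,d_{\max}}{\pi n}}.$$

*(b) For every binary matrix $\boldsymbol Y$, with probability at least $1-\delta$,*
$$\Gamma_\alpha(\boldsymbol Y)\le(1+o(1))\,\alpha\sqrt{\frac{r\,d_{\max}}{2\pi n}}+\alpha\sqrt{\frac{2\log(1/\delta)}{n}}.$$

*(c) The ratio $\Gamma_1(\boldsymbol J)\big/\sqrt{r\,d_{\max}/(2\pi n)}$ tends to one in probability.*

So in this regime, $d_1+d_2$ in (1) can be replaced by $d_{\max}$, and the smallest leading constant valid for all $\alpha$ is then $1/\sqrt{2\pi}$. By conditioning, part (b) also covers a random $\boldsymbol Y$ independent of the sampled indices.

The structural result behind Theorem 4.1 allows some spikiness. Let
$$\mathcal Q(r,\alpha)=\{\Theta\in\mathcal P(r,\alpha):\|\Theta\|_F\le\sqrt N\},$$
so that $\mathcal Q(r,1)=\mathcal P(r,1)$.

**Definition 1** (Linear cover). A *linear $\varepsilon$-cover* of a set $\mathcal A$ of matrices is a family of at most $e^{\varepsilon D}$ linear spaces with two properties. Each space has dimension at most $D$ and consists of matrices of rank at most $r$. Each $\Theta\in\mathcal A$ is within Frobenius distance $\varepsilon\sqrt N$ of one of the spaces.

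**Theorem 4.2** (Linear covers of bounded matrices). *There is an absolute constant $c>0$ such that, if $0<\varepsilon<1$ and $1\le\alpha\le c\,\varepsilon^5\sqrt{\log\kappa}$, then $\mathcal Q(r,\alpha)$ has a linear $\varepsilon$-cover.*

**Corollary 1** (Mean squared error). *Let $(\omega_k,y_k)$, $k\le n$, be i.i.d., with $\omega_k$ uniform, $y_k\in\{-1,1\}$ and $\mathbb E[y_k\mid\omega_k]=\theta_{\omega_k}$. If $\kappa\to\infty$ and $n/D\to\lambda\in(0,\infty)$, then*
$$\frac1{(1+\sqrt\lambda)^2}-o(1)\ \le\ \inf_{\hat\Theta}\sup_{\Theta\in\mathcal P(r,1)}\frac{\mathbb E\|\hat\Theta-\Theta\|_F^2}{N}\ \le\ \frac1{1+\lambda}+o(1).$$

For large $\lambda$, both limits are asymptotic to $1/\lambda$. For square matrices this is half of the value $r(d_1+d_2)/n\to2/\lambda$ suggested by counting parameters.

The last result locates the spikiness at which this effect disappears. Write $w(\mathcal A)=\mathbb E\sup_{\Theta\in\mathcal A}\langle G,\Theta\rangle$ for the Gaussian width, where $G$ has i.i.d. standard normal entries.

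**Proposition 2** (Spikiness threshold). *Fix $0<\gamma<1$. Let $d_1=d_2=d\to\infty$ and $r=\lfloor d^\gamma\rfloor$. Then $\mathcal Q(r,4\sqrt{\log d})$ and the max-norm ball of radius $\sqrt r$ both have Gaussian width at least $(2-o(1))\sqrt{ND}$. For fixed $\varepsilon<1/64$ and large $d$, the first set has no linear $\varepsilon$-cover.*

**Remark 1** (Optimal range). In Proposition 2 we have $\log\kappa\asymp\log d$. Hence the order $\sqrt{\log\kappa}$ in Theorem 4.2 is optimal for these ranks.

**Remark 2** (Loss in the relaxation). Theorem 4.2 and Lemma 3 below give $w(\mathcal P(r,1))\le(\sqrt{2/\pi}+o(1))\sqrt{ND}$. In the setting of Proposition 2, passing to the max-norm ball therefore multiplies the width by at least $\sqrt{2\pi}-o(1)$.

**Remark 3** (Scope). We prove that (b) is attained at $\alpha=1$, and do not claim this for other $\alpha$. Our error terms decay only as a power of $1/\log\kappa$. In Corollary 1, $\lambda$ stays fixed while $\kappa$ grows, so there is no conflict with the high signal-to-noise results of Section 2. The estimator used there is not computationally efficient.

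## 5 Proofs

We use three standard facts.

- An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$, and this norm has variance at most one.
- If $f_1,\dots,f_m$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+L\sqrt{2\log m}$.
- For $0<\varepsilon<1$, any set of matrices with rank at most $\ell$ and Frobenius norm at most $\sqrt N$ contains an $\varepsilon\sqrt N$-net $\mathcal N$ satisfying
$$\log|\mathcal N|\le C\ell\,d_{\max}\log(2/\varepsilon).\tag{2}$$
This follows from Candès and Plan [2011, Lemma 3.1].

### 5.1 Linear covers

In this subsection $k\le r$ and $\kappa\ge2$. The matrix $S=\operatorname{diag}(s_1,\dots,s_k)$ is fixed and nonnegative, with $\|S\|_F\le1$. The matrices $G_\nu\in\mathbb R^{d_\nu\times k}$, $\nu=1,2$, are independent and standard Gaussian.

**Lemma 1** (Gaussian test). *If $\alpha\ge1$ and $\|S\|_{\rm op}\le r^{-1/3}$, then*
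$$\mathbb E\sup_{\Theta\in\mathcal Q(r,\alpha)}\langle\Theta,G_1SG_2^T\rangle\le\frac{C\alpha N}{\sqrt{\log\kappa}}.$$

*Proof.* Set $\rho=\frac16\sqrt{\log\kappa}$. Then $e^{12\rho^2}=\kappa^{1/3}$, and $\rho s_a\le1/6$ for all $a$.

Consider $k$ independent pairs of standard normal variables, where the $a$-th pair has correlation $\rho s_a$. Let $K(x,x')$ be their density with respect to the standard Gaussian measure on $\mathbb R^k\times\mathbb R^k$. Expectations of kernels refer to the latter measure, so $K\ge0$ and $\mathbb EK=1$.

In the orthonormal Hermite basis $(h_m)$, Mehler's formula reads
$$K(x,x')=\sum_m\lambda_mh_m(x)h_m(x')=1+\rho\,x^TSx'+H(x,x'),\qquad\lambda_m=\prod_a(\rho s_a)^{m_a},$$
where $H$ collects the terms with $|m|\ge2$. Gaussian integration gives
$$\mathbb EK^4=\prod_a(1-\rho^2s_a^2)^{-3/2}(1-9\rho^2s_a^2)^{-1/2}\le e^{12\rho^2}.$$
Since $\mathbb E(x^TSx')^4\le9$, the triangle inequality in $L^4$ gives $\mathbb EH^4\le81e^{12\rho^2}$. Also,
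$$\sum_{|m|\ge2}\lambda_m^4\le(\rho r^{-1/3})^4\,\mathbb EK^2\le r^{-4/3}e^{12\rho^2}.$$

Evaluate the kernels at row $i$ of $G_1$ and row $j$ of $G_2$ to obtain matrices $\boldsymbol K$ and $\boldsymbol H$. The Schatten 4-norm satisfies
$$\|\boldsymbol H\|_{S_4}^4=\sum_{i,i',j,j'}H_{ij}H_{ij'}H_{i'j}H_{i'j'}.$$
A term with $i\ne i'$ and $j\ne j'$ has mean $\sum_{|m|\ge2}\lambda_m^4$. There are at most $2N^2/d_{\min}$ other terms, each with mean at most $\mathbb EH^4$. Hence
$$r\,\mathbb E\|\boldsymbol H\|_{S_4}^4\le N^2\kappa^{1/3}\big(r^{-1/3}+162\,r/d_{\min}\big)\le163N^2.$$

Every $\Theta\in\mathcal Q(r,\alpha)$ has $\|\Theta\|_{S_{4/3}}\le r^{1/4}\sqrt N$. Hölder's inequality, used for entries and for singular values, gives
$$\rho\,\langle\Theta,G_1SG_2^T\rangle\le\alpha\sum_{i,j}|K_{ij}-1|+r^{1/4}\sqrt N\,\|\boldsymbol H\|_{S_4}.$$
The right side does not depend on $\Theta$, and its mean is at most $(2\alpha+4)N$. $\square$

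**Lemma 2** (Localization). *Let $\mathcal W$ be a finite set of pairs $(U_1,U_2)$, where $U_\nu\in\mathbb R^{d_\nu\times k}$ and $U_\nu^TU_\nu=d_\nu I$. Suppose that*
$$\mathbb E\max_{\mathcal W}\langle U_1SU_2^T,\ G_1SG_2^T\rangle\le\beta N.$$
*For each $0<t\le1$ there is a list of at most $1+4e^{2tD}\log|\mathcal W|$ pairs $(M_1,M_2)$, with $\|M_\nu\|_{\rm op}\le\sqrt{d_\nu}$, such that every member of $\mathcal W$ satisfies*
$$\|(U_1-M_1)S(U_2-M_2)^T\|_F^2\le\frac{C(\beta+\kappa^{-1/4})}{t}\,N\tag{3}$$
*for some pair in the list.*

*Proof.* We show that for every distribution $\mu$ on $\mathcal W$, some pair $(M_1,M_2)$ satisfies (3) on a set of $\mu$-measure at least $e^{-2tD}/4$. The list is then obtained greedily, by taking $\mu$ uniform on the members not yet covered.

*The channel.* Draw $(U_1,U_2)$ from $\mu$. Observe $Z_\nu(s)=sU_\nu+B_\nu(s)$, where $B_1,B_2$ are independent standard matrix Brownian motions, independent of $(U_1,U_2)$. Let $\mathcal F_s$ be generated by both observations up to time $s$, and put
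$$M_\nu(s)=\mathbb E[U_\nu\mid\mathcal F_s],\qquad R_\nu(s)=U_\nu-M_\nu(s).$$
By convexity, $\|M_\nu(s)\|_{\rm op}\le\sqrt{d_\nu}$.

We use two filtering identities; see El Alaoui and Montanari [2021, Theorem 2 and its proof]. First, the innovations $Z_\nu(s)-\int_0^sM_\nu(u)\,du$ together form a standard Brownian motion $W$. Second, the vector $m$ of all posterior means satisfies $dm=\Sigma(s)\,dW$, where $\Sigma(s)$ is the posterior covariance.

By the first identity, we may take
$$G_\nu=t^{-1/2}\Big(B_\nu(t)+\int_0^tR_\nu(s)\,ds\Big).\tag{4}$$
Let $\Sigma_{\nu,b}(s)$ be the posterior covariance of the column $U_\nu e_b$. It is a diagonal block of $\Sigma(s)$. Apply the second identity and Itô's isometry to the coordinates of this column. We obtain
$$\int_0^t\mathbb E\|\Sigma_{\nu,b}(s)\|_F^2\,ds\le\mathbb E\|U_\nu e_b\|^2=d_\nu.\tag{5}$$

*Correlation with the innovations.* By (4),
$$F_\nu:=U_\nu^TG_\nu/d_\nu=\sqrt t\,A_\nu+E_\nu,$$
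where
$$A_\nu=\frac1{t\,d_\nu}\int_0^tR_\nu^TR_\nu\,ds,\qquad E_\nu=\frac{U_\nu^TB_\nu(t)}{\sqrt t\,d_\nu}+\frac1{\sqrt t\,d_\nu}\int_0^tM_\nu^TR_\nu\,ds.$$
We have $\|A_\nu\|_{\rm op}\le4$ and $\mathbb E\|F_\nu\|_{\rm op}^2\le5$.

Each column of the first term of $E_\nu$ has mean squared norm $k/d_\nu\le1/\kappa$. For the second term, note that
$$\mathbb E\big[\|M_\nu^TR_\nu e_b\|^2\mid\mathcal F_s\big]=\operatorname{tr}(M_\nu M_\nu^T\Sigma_{\nu,b})\le\sqrt r\,d_\nu\|\Sigma_{\nu,b}\|_F.$$
By Cauchy–Schwarz and (5), each of its columns has mean squared norm at most
$$\frac{\sqrt r}{d_\nu}\int_0^t\mathbb E\|\Sigma_{\nu,b}\|_F\,ds\le\sqrt{tr/d_\nu}\le\kappa^{-1/2}.$$
Since $\sum_bs_b^2\le1$, it follows that $\mathbb E\|E_\nu S\|_F^2\le4\kappa^{-1/2}$.

Now expand
$$\begin{aligned}N^{-1}\langle U_1SU_2^T,G_1SG_2^T\rangle&=\operatorname{tr}(SF_1SF_2^T)\\&=t\operatorname{tr}(SA_1SA_2)+\operatorname{tr}(SE_1SF_2^T)+\sqrt t\operatorname{tr}(SA_1SE_2^T).\end{aligned}$$
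In absolute value, the last two terms are at most $\|E_1S\|_F\|F_2\|_{\rm op}$ and $4\|E_2S\|_F$. The left side has mean at most $\beta$ by hypothesis. Therefore
$$\frac1{t^2}\int_0^t\!\!\int_0^t\frac{\mathbb E\|R_1(s)SR_2(s')^T\|_F^2}{N}\,ds\,ds'=\mathbb E\operatorname{tr}(SA_1SA_2)\le\frac{\beta+C\kappa^{-1/4}}t.$$
Fix times $s,s'$ at which the integrand is at most its average. Let $\mathcal E$ be the event that (3) holds for the pair $(M_1(s),M_2(s'))$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

*Removing the channel.* By Bayes' formula, $M_1(s)$ and $M_2(s')$ are fixed functions of the observed path. They are convex combinations of factors from $\mathcal W$ for every path.

Let $\mathbb Q$ be the law under which $(U_1,U_2)\sim\mu$ and the observed path on $[0,t]$ is an independent Brownian motion. Then
$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)=tk(d_1+d_2)/2\le tD.$$
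The data processing inequality gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le tD+\log2$. Hence $\mathbb Q(\mathcal E)\ge e^{-2tD}/4$. By Fubini's theorem, some fixed path supplies the required pair. $\square$

*Proof of Theorem 4.2.* Put $u=\varepsilon/10$. The hypothesis implies $\kappa\ge\exp(c^{-2}\varepsilon^{-10})$. Choose a $u\sqrt N$-net $\mathcal N\subset\mathcal Q(r,\alpha)$ with at most $(3/u)^N$ elements.

*Step 1: Separate the large singular values.* Let $\Theta\in\mathcal N$, and let $\sigma_1,\dots,\sigma_r$ be the top $r$ singular values of $\Theta/\sqrt N$. We have
$$\int_0^\infty\sum_{a:\,\sigma_a>\tau}\sigma_a\,d\tau=\sum_a\sigma_a^2\le1.$$
So some $\tau\in[r^{-2/5},r^{-1/3}]$ satisfies $\tau\sum_{\sigma_a>\tau}\sigma_a\le15/\log r$.

Let $L$ be the part of the singular value decomposition with $\sigma_a>\tau$. Its rank $\ell$ is at most $r^{4/5}$. Round the other $k=r-\ell$ values down to multiples of $1/r$, and call the resulting diagonal matrix $S$. Then
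$$\Theta=L+U_1SU_2^T+\Delta,\qquad U_\nu^TU_\nu=d_\nu I,$$
where
$$\|\Delta\|_F\le\sqrt{N/r},\qquad\|S\|_{\rm op}\le r^{-1/3},\qquad\|L\|_*\|S\|_{\rm op}\le\frac{15\sqrt N}{\log r}.$$
Here $\|\cdot\|_*$ is the nuclear norm. There are at most $(r+2)^r$ possible pairs $(k,S)$. Fix one, and let $\mathcal W$ contain the pairs $(U_1,U_2)$ that occur with it.

*Step 2: Localize.* We have
$$|\langle L+\Delta,G_1SG_2^T\rangle|\le\|G_1\|_{\rm op}\|G_2\|_{\rm op}\sqrt N\Big(\frac{15}{\log r}+\frac1{\sqrt r}\Big).$$
Together with Lemma 1, this verifies the hypothesis of Lemma 2 with $\beta=C\alpha/\sqrt{\log\kappa}\le Cc\varepsilon^5$.

Apply Lemma 2 with $t=u$. If $c$ is small enough, each member of $\mathcal W$ has a listed pair $(M_1,M_2)$ such that
$$\|R_1SR_2^T\|_F\le u^2\sqrt N,\qquad R_\nu=U_\nu-M_\nu.\tag{6}$$

*Step 3: Split the latent space.* For every $k\times k$ orthogonal projection $P$,
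$$U_1SU_2^T-\big[U_1SPM_2^T+M_1S(I-P)U_2^T\big]=U_1SPR_2^T+R_1S(I-P)U_2^T.\tag{7}$$
Let $P$ project onto the eigenvectors of $R_2^TR_2/d_2$ with eigenvalue at most $u^2$. Then $\|R_2P\|_{\rm op}\le u\sqrt{d_2}$, so $\|U_1SPR_2^T\|_F\le u\sqrt N$. Moreover $I-P\preceq R_2^TR_2/(u^2d_2)$, so (6) gives
$$\|R_1S(I-P)U_2^T\|_F^2=d_2\|R_1S(I-P)\|_F^2\le u^{-2}\|R_1SR_2^T\|_F^2\le u^2N.$$

Replace $P$ by a nearest projection $\tilde P$ in a fixed operator-norm $u$-net of the orthogonal projections. The net can have at most $(3/u)^{r^2}$ elements. Since $\|R_\nu\|_{\rm op}\le2\sqrt{d_\nu}$, the right side of (7) changes by at most $4u\sqrt N$. Also replace $L$ by a matrix $\tilde L$ of rank at most $\ell$ from a fixed $u\sqrt N$-net as in (2).

Define
$$T=\big\{X_1\tilde PM_2^T+M_1S(I-\tilde P)X_2^T+a\tilde L:\ X_\nu\in\mathbb R^{d_\nu\times k},\ a\in\mathbb R\big\}.$$
Let $j=\operatorname{rank}\tilde P$. Every member of $T$ has rank at most $j+(k-j)+\ell=r$, and
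$$\dim T\le jd_1+(k-j)d_2+\mathbb 1\{\ell\ge1\}\le D.$$
The distance from $\Theta$ to $T$ is at most $(7u+r^{-1/2})\sqrt N$. Adding the error of $\mathcal N$, every member of $\mathcal Q(r,\alpha)$ is within $\varepsilon\sqrt N$ of one of these spaces.

*Step 4: Count.* A space is specified by $(k,S)$, a listed pair, $\tilde P$ and $\tilde L$. The logarithm of the number of choices is at most
$$2uD+\log\big(1+4N\log(3/u)\big)+C(r^2+r^{4/5}d_{\max})\log(2/u).$$
This is at most $2uD+C\kappa^{-1/5}D\log(2/u)$, which is at most $\varepsilon D$ when $c$ is small. $\square$

### 5.2 From covers to constants

**Lemma 3** (Gaussian width). *Let $\mathcal A$ be a nonempty set of matrices of rank at most $r$ that has a linear $\varepsilon$-cover, with $\varepsilon<1$. Let $b,\eta\in[0,1]$ and $\|\Theta_0\|_\infty\le1$. Suppose that every member of $\mathcal A$ is within Frobenius distance $\eta\sqrt N$ of the box $\{\Theta:\|\Theta-\Theta_0\|_\infty\le b\}$. Then*
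$$w(\mathcal A)\le\big(b\sqrt{2/\pi}+\eta+8\sqrt\varepsilon\big)\sqrt{ND}.$$

*Proof.* For a space $T$ in the cover, let $\Pi$ be the orthogonal projection onto $T$, and set
$$f_T(G)=\langle\Pi G,\Theta_0\rangle+b\sum_\omega|(\Pi G)_\omega|+\eta\sqrt N\,\|\Pi G\|_F.$$
Suppose $\Theta\in\mathcal A$ is within $\varepsilon\sqrt N$ of $T$. The matrix $\Theta-\Pi\Theta$ has rank at most $2r$, so
$$\langle G,\Theta\rangle=\langle\Pi G,\Theta\rangle+\langle G,\Theta-\Pi\Theta\rangle\le f_T(G)+\varepsilon\sqrt{2rN}\,\|G\|_{\rm op}.$$
The last term has mean at most $2\sqrt2\,\varepsilon\sqrt{ND}$.

The entry $(\Pi G)_\omega$ is normal with variance $\Pi_{\omega\omega}$, and $\sum_\omega\Pi_{\omega\omega}\le D$. Cauchy–Schwarz gives
$$\mathbb Ef_T\le(b\sqrt{2/\pi}+\eta)\sqrt{ND}.$$
Each $f_T$ is $3\sqrt N$-Lipschitz. Maximizing over $T$ therefore adds at most $3\sqrt{2\varepsilon ND}$ to the mean. $\square$

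**Lemma 4** (Gaussian comparison). *Let $z_k=(\omega_k,\xi_k)$. For $z=(\omega,\xi)$, let $f_\Theta(z)=\varphi_z(\theta_\omega)$, where each $\varphi_z$ is 1-Lipschitz and $\varphi_z(0)=0$. If $n/D\to\infty$, then*
$$\mathbb E\sup_{\Theta\in\mathcal A}\frac1n\sum_k\big(f_\Theta(z_k)-\mathbb Ef_\Theta\big)\le\frac{w(\mathcal A)}{\sqrt{nN}}+o\Big(\sqrt{D/n}\Big),$$
*uniformly over $\varphi$ and nonempty $\mathcal A\subset\mathcal P(r,1)$.*

*Proof.* Fix $0<\varepsilon<1$, and take an $\varepsilon\sqrt N$-net $\mathcal N\subset\mathcal A$ as in (2).

*Reduction to the net.* The entries of a rank-$r$ matrix are quadratic polynomials in $v=r(d_1+d_2)$ variables. By Warren [1968], $m\ge v$ quadratic polynomials in $v$ variables have at most $(8em/v)^v$ strict sign patterns. So $\mathcal P(r,1)$, viewed as a class of functions of $\omega$, has pseudo-dimension at most $8v$. By Haussler [1995], its covering numbers at radius $u\le1$ are at most $(C/u)^{CD}$ in $L^2$ of any probability measure.

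A bound of the same form holds for the class of differences $f_\Theta-f_{\Theta'}$ with $\|\Theta-\Theta'\|_F\le\varepsilon\sqrt N$. These differences are bounded by $2$ and have second moments at most $\varepsilon^2$. For a class with these three properties, Chernozhukov et al. [2014, Corollary 5.1] bound the expected supremum of the centered sample mean by
$$C\varepsilon\sqrt{\frac{D\log(2/\varepsilon)}n}+\frac{CD\log(2/\varepsilon)}n.\tag{8}$$
This bounds the cost of replacing $\mathcal A$ by $\mathcal N$.

*Comparison on the net.* We use Lindeberg's method with a soft maximum, as in Chatterjee [2005]. Let
$$\zeta_k=(f_\Theta(z_k)-\mathbb Ef_\Theta)_{\Theta\in\mathcal N},$$
and let $g_k$ be independent centered Gaussian vectors with the same covariance. For $0<\beta\le1$, put $\Phi(x)=\beta^{-1}\log\sum_\Theta e^{\beta x_\Theta}$.

Fix $x$, and let $X$ be $\zeta_k$ or $g_k$. Write $[\,\cdot\,]_s$ for the average over coordinates with weights proportional to $e^{\beta(x+sX)_\Theta}$. For $0\le s\le1$,
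$$\Big|\frac{d^3}{ds^3}\Phi(x+sX)\Big|\le8\beta^2\,[\,|X|^3]_s\le8\beta^2\,[\,|X|^3e^{|X|}]_0\,[e^{|X|}]_0.$$
The second inequality uses Jensen's inequality on the normalizing sum. The weights at $s=0$ do not depend on $X$. Each coordinate of $X$ is either bounded by $2$ or normal with variance at most $1$. By Cauchy–Schwarz and Jensen, the right side therefore has mean at most $C\beta^2$.

Replace the $\zeta_k$ by the $g_k$ one at a time. Their first two moments agree, so Taylor's theorem gives
$$\mathbb E\max_{\mathcal N}\sum_k\zeta_k\le\mathbb E\max_{\mathcal N}\sum_kg_k+Cn\beta^2+\beta^{-1}\log|\mathcal N|.$$
The increments of $\sum_kg_k$ have variance at most $n\|\Theta-\Theta'\|_F^2/N$. By the Sudakov–Fernique inequality, its expected maximum is at most $\sqrt{n/N}\,w(\mathcal A)$.

With $\beta=(D/n)^{1/3}$, the other two terms total at most $C\log(2/\varepsilon)(D/n)^{1/6}\sqrt{nD}$. Divide by $n$ and add (8). Then let $n/D\to\infty$, followed by $\varepsilon\to0$. $\square$

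*Proof of Theorem 4.1.* Since $\kappa\to\infty$, Theorem 4.2 gives linear $o(1)$-covers of $\mathcal P(r,1)$, and hence of all its subsets.

(a) By scaling, take $\alpha=1$. Apply Lemma 3 with $b=1$, $\eta=0$ and $\Theta_0=0$. Then apply Lemma 4 with $\varphi_z(u)=\xi u$. Proposition 1 gives the matching lower bound.

(b) Write the candidate matrices as $\alpha\Theta$ with $\Theta\in\mathcal P(r,1)$. Put
$$\varphi_z(u)=\frac{1-(1-\alpha y_\omega u)_+}{\alpha},\qquad q(\Theta)=\frac1N\sum_\omega(-y_\omega\theta_\omega)_+.$$
Let $X_\Theta$ be the centered sample mean in Lemma 4. The inequality $\mathbb 1\{x\le0\}\le(1-x)_+-(-x)_+$ gives
$$\Gamma_\alpha(\boldsymbol Y)\le\alpha\sup_{\Theta\in\mathcal P(r,1)}\{X_\Theta-q(\Theta)\}.$$

Fix $0<\eta<1$, and let $\mathcal A=\{\Theta\in\mathcal P(r,1):q(\Theta)\le\eta^2\}$. Let $X^*=\sup_{\mathcal P(r,1)}X_\Theta$. Since $0\in\mathcal A$ and $X_0=0$,
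$$\frac{\Gamma_\alpha(\boldsymbol Y)}\alpha\le\sup_{\mathcal A}X_\Theta+(X^*-\eta^2)_+\le\sup_{\mathcal A}X_\Theta+\frac{(X^*)^2}{4\eta^2}.\tag{9}$$

Every $\Theta\in\mathcal A$ satisfies $\sum_\omega(-y_\omega\theta_\omega)_+^2\le\eta^2N$. So it is within $\eta\sqrt N$ of the box with center $\boldsymbol Y/2$ and half-width $1/2$. Lemmas 3 and 4 yield
$$\mathbb E\sup_{\mathcal A}X_\Theta\le\big((2\pi)^{-1/2}+\eta+o(1)\big)\sqrt{D/n}.$$
The same lemmas give $0\le\mathbb EX^*\le C\sqrt{D/n}$, and bounded differences give $\operatorname{Var}X^*\le1/n$. The last term of (9) therefore has mean $o(\sqrt{D/n})$. Letting $\eta\to0$, we obtain
$$\mathbb E\Gamma_\alpha(\boldsymbol Y)\le(1+o(1))\,\alpha\sqrt{\frac D{2\pi n}},\tag{10}$$
uniformly in $\alpha$ and $\boldsymbol Y$. Changing one sampled index changes $\Gamma_\alpha$ by at most $2\alpha/n$. McDiarmid's inequality completes (b).

(c) Combine (10), Proposition 1 and the bound $\operatorname{Var}\Gamma_1(\boldsymbol J)\le1/n=o(D/n)$. $\square$

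*Proof of Corollary 1.* For the upper bound, fix $\varepsilon$ and a linear $\varepsilon$-cover of $\mathcal P(r,1)$. Reserve $n_2=\lceil\sqrt\varepsilon\,n\rceil$ observations. From the other $n_1=n-n_2$, form
$$Z=\frac N{n_1}\sum_{k\le n_1}y_k\boldsymbol e_{\omega_k},$$
where $\boldsymbol e_\omega$ is the indicator matrix of the entry $\omega$. Then $\mathbb EZ=\Theta$. The projection $\Pi$ onto any space in the cover satisfies
$$\mathbb E\|\Pi(Z-\Theta)\|_F^2\le\frac{N^2}{n_1}\cdot\frac{\operatorname{tr}\Pi}N\le\frac{ND}{n_1}.$$

Put $a=\lambda/(1+\lambda)$. For each space, form the candidate $a\Pi Z$ and clip its entries to $[-1,1]$. The candidate from a space nearest to $\Theta$ has normalized risk at most
$$a^2D/n_1+(1-a)^2+\varepsilon^2.$$

Given $m$ fixed candidates and labels in $[-1,1]$, mirror averaging on $n_2$ i.i.d. observations has expected squared risk at most that of the best candidate plus $C\log m/n_2$ [Juditsky et al., 2008]. Apply it to the reserved observations, conditionally on the others. The additional risk is at most $C\sqrt\varepsilon\,D/n$. Take the limit, and then let $\varepsilon\to0$. The resulting bound is $a^2/\lambda+(1-a)^2=1/(1+\lambda)$.

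For the lower bound, use the cells of Proposition 1 and put $s=\sqrt\lambda$. Give the cells independent values $2p-1$, where $p\sim\operatorname{Beta}(s/2,s/2)$. A cell with $m$ observations has Bayes risk
$$\frac{s}{(s+1)(s+m)}.$$
This is convex in $m$, and $\mathbb Em\to\lambda$ uniformly over the cells. By Jensen's inequality, the normalized Bayes risk is at least $(1+s)^{-2}-o(1)$. $\square$

*Proof of Proposition 2.* Realize $G$ as $O_1\Lambda O_2^T$, where $\Lambda$ holds the singular values in decreasing order and $O_1,O_2$ are independent Haar orthogonal matrices, independent of $\Lambda$. Let $V_\nu$ consist of the first $r$ columns of $O_\nu$, and put $\Theta=(d/\sqrt r)V_1V_2^T$. Then $\|\Theta\|_F=\sqrt N$. Since $r=o(d)$, the quarter-circle law gives
$$\langle G,\Theta\rangle\ge(2-o(1))\sqrt{ND}$$
with probability tending to one.

Since $r/\log d\to\infty$, with probability tending to one all rows of $V_1$ and $V_2$ have squared norm $(1+o(1))r/d$. On this event, $\Theta$ has max-norm at most $(1+o(1))\sqrt r$.

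Condition on a $V_2$ with these row norms. Each entry of $\Theta$ is then distributed as a coordinate of a uniform unit vector in $\mathbb R^d$, multiplied by at most $\sqrt{2d}$. Hence $\mathbb P(|\theta_\omega|>x\mid V_2)\le2e^{-x^2/4}$. A union bound gives $\|\Theta\|_\infty\le4\sqrt{\log d}$ with probability tending to one.

Both sets contain zero, so the exceptional events contribute nonnegatively to the widths. The two width bounds follow, after rescaling $\Theta$ by $1-o(1)$ for the max-norm ball.

Finally, suppose that $\mathcal Q(r,4\sqrt{\log d})$ has a linear $\varepsilon$-cover. Lemma 3 with $b=0$, $\eta=1$ and $\Theta_0=0$ bounds its width by $(1+8\sqrt\varepsilon)\sqrt{ND}$. For fixed $\varepsilon<1/64$ and large $d$, this is a contradiction. $\square$
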